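# A Complete Class of Bandit Algorithms and the Arm-by-Arm Sample Complexity of 1-Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Cheung (2025) found that, in 1-identification, a bound on the expected stopping time forces extra pulls of arms far below the threshold. Prompted by this, we ask which collections of arm-by-arm, instance-by-instance guarantees one bandit algorithm can meet. We answer the question for $K$ Gaussian arms, with arbitrary bounds on expected pull counts, their tails and small error probabilities. If any algorithm meets such a collection, then so does a deterministic rule built from one-arm confidence sequences. The rule works for all sub-Gaussian rewards, keeps the failure probabilities, and multiplies the pull counts by $\tilde O(K)$. This factor does not depend on the gaps, the horizon or the confidence level, and a factor of order $K$ is necessary for the rule. For 1-identification with margin $\Delta$, we show that an arm at distance $g\ge\Delta$ below the threshold costs $\Theta(g^{-2}\log(eg/\Delta))$ expected pulls, whatever the number of arms and the confidence level. We also prove that regret of order $1/g$ is impossible when only the optimal mean is known, and that the price is an iterated logarithm.

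## 1 Introduction

In 1-identification, an agent samples $K$ arms and either names an arm whose mean reaches a known threshold or reports that there is none. Performance is usually measured by the total number of pulls. Often it also matters where the pulls go. A trial that screens treatments against a benchmark should end soon, and it should also assign few patients to treatments that fall short.

Li and Cheung (2025, Theorem 5.7) showed that these aims conflict. Suppose the expected stopping time is bounded on every class of instances with a given margin. Then, as the best mean approaches the threshold, the pulls of every arm below the threshold grow logarithmically. The usual lower bounds count the samples needed to certify the answer, and they do not predict this. It is natural to ask what the full list of such obstructions is.

**Summary of Contributions.** First, we give that list. The user writes down any set of desired guarantees. Each guarantee vetoes the actions that could violate it, until the data give enough evidence against the instance it concerns. If no state has all its actions vetoed, then taking any permitted action meets all the guarantees (Theorem 5.1). Our main result is the converse: whenever some algorithm meets the guarantees, the evidence can be calibrated so that no such state exists (Theorem 5.3). The two directions differ by a factor $\tilde O(K)$ in the pull counts, and by no function of the instance or the horizon, not even an iterated logarithm. Up to this factor, veto rules form a complete class of bandit algorithms (Corollary 5.4).

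Second, we find the cost of an arm below the threshold in 1-identification, up to absolute constants (Theorems 5.2 and 5.6). This gives the partial result of Li and Cheung an explicit form and a matching algorithm.

Third, we use the converse to prove two iterated-logarithm lower bounds (Theorem 5.7). One concerns high-probability guarantees in 1-identification. The other establishes a claim of Bubeck et al. (2013) whose original proof was found to be incorrect.

**Notation.** We write $[K]=\{1,\dots,K\}$, $\mathbb N=\{1,2,\dots\}$ and $|n|=\sum_a n_a$. Logarithms are natural unless a base is shown.

## 2 Model

An instance $\nu$ consists of $K\ge2$ reward distributions, each 1-sub-Gaussian about its mean. Rewards are independent. For $\lambda\in\mathbb R^K$, the symbols $\mathbb P_\lambda$ and $\mathbb E_\lambda$ refer to the Gaussian instance with arms $N(\lambda_a,1)$. There is a finite, possibly empty, set $\mathcal I$ of answers, and we put $J=\max\{K,|\mathcal I|\}$.

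**Dynamics.** At each step the agent takes an *action*: it pulls an arm, or it stops with an answer $\hat a\in\mathcal I$. The action is a function of the history and a random seed, which generate the filtration $(\mathcal F_t)_{t\ge0}$. The total number of pulls $\tau$ may be infinite, and an event involving $\hat a$ is understood to include $\tau<\infty$. Let $N_a(t)$ count the pulls of arm $a$ in the first $\min\{t,\tau\}$ rounds, and let $N_a=N_a(\infty)$.

**Definition 2.1.** A *requirement* is a mean vector $\lambda\in\mathbb R^K$ together with one of the inequalities

$$\text{(E)}\quad \mathbb E N_b(t)\le m,\qquad\quad \text{(P)}\quad \mathbb P(N_b(t)>m)\le\alpha,\qquad\quad \text{(A)}\quad \mathbb P(\hat a\in W)\le\alpha .$$

Here $b\in[K]$, $t\in\mathbb N\cup\{\infty\}$ and $W\subseteq\mathcal I$. We call $m\in[1,\infty)$ the *budget* and $\alpha\in(0,1)$ the *level*. A *specification* is any set of requirements, possibly uncountable. It is *feasible* if one algorithm satisfies every requirement on the Gaussian instance with that requirement's mean vector.

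No regularity is assumed, and requirements may be placed on any structured set of mean vectors. Identification problems combine (A) with (E) or (P). Regret problems, for one horizon or for all horizons at once, have $\mathcal I=\emptyset$ and use (E) on suboptimal arms.

**Definition 2.2 (1-identification).** The threshold is $0$, the answers are $[K]\cup\{\mathsf{None}\}$, and the mean vectors form the set $\Theta=\{\lambda\in[-1,1]^K:\max_a\lambda_a\ne0\}$. A vector is *positive* or *negative* according to the sign of its maximum. Answer $a$ is correct if $\lambda_a\ge0$, and $\mathsf{None}$ is correct if $\lambda$ is negative. An algorithm is *$\delta$-PAC* if it stops with a correct answer with probability at least $1-\delta$ whenever the means lie in $\Theta$. We write

$$\Delta=\big|\max_a\lambda_a\big|,\qquad g_a=\max\{\Delta,-\lambda_a\},\qquad H=\sum_a g_a^{-2}.$$

Arm $a$ is *idle* if $\lambda$ is positive and $\lambda_a\le0$. Its samples are then not needed to certify the answer.

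**Objective.** Given a specification, decide whether it is feasible, and meet it if so, with as little inflation of the budgets as possible.

## 3 Literature Review

Degenne and Koolen (2019) determine the sample complexity of 1-identification as $\delta\to0$, extending Garivier and Kaufmann (2016). Li and Cheung (2025) prove $\mathbb E\tau=O(\Delta^{-2}\log(1/\delta)+H\log(K/\Delta^2))$ on positive instances. Li and Cheung (2026) treat several qualified arms up to polylogarithmic factors. For best arm identification, the instance-wise total is now known up to constants (Aronow et al., 2026; Yao et al., 2026).

These results concern $\tau$. For that single quantity, parallel simulation turns a high-probability bound into an expected bound at constant cost (Chen and Li, 2015). Table 1 shows that individual arms behave differently.

**Table 1.** Pulls of an idle arm with $g_a=g$, multiplied by $g^2$.

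| Source | Sense | Bound | Comment |
|---|---|---|---|
| Li and Cheung (2025), exploration routine | probability $1-\delta$ | $O\big(\log\frac{K\log(e/g)}{\delta}\big)$ | no dependence on $\Delta$ |
| Theorem 5.7(a) | constant confidence | $\Omega(\log k)$ | worst of $k$ dyadic gaps, $K=2$ |
| Li and Cheung (2025), Theorem 5.7 | expectation | $\Omega(\log(1/\Delta))$ | $\Delta$ below an algorithm-dependent value |
| Theorem 5.2 | expectation | $O(\log(eg/\Delta))$ | all $K$ and $\delta$ |
| Theorem 5.6 | expectation | $\frac12\log(g/\Delta)-O(1)$ | for any bound depending only on $g/\Delta$ |

General theories exist for regret. They characterize asymptotic rates (Lai and Robbins, 1985; Graves and Lai, 1997), minimax rates (Foster et al., 2021), or the time needed to reach the asymptotic rate (Wagenmaker and Foster, 2023). Wu et al. (2015) give finite-time lower bounds under a worst-case constraint. Particular families of trade-offs are characterized by Lattimore (2015) and Komiyama et al. (2022). We know of no published characterization for arbitrary specifications.

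Several of our ingredients are borrowed. Confidence sequences obtained by spreading an error probability over sample sizes go back to Darling and Robbins (1967); see Jamieson et al. (2014) for bandits. Acting on the set of plausible instances appears in Salomon and Audibert (2011) and Lattimore and Munos (2014). The former paper is closest in spirit, since it pairs such a rule with an impossibility condition. The boundaries used for Theorem 5.2 are of the type in Lai (1987) and Audibert and Bubeck (2009). Lemma B.1 extends the accounting over scales in Farrell (1964) to many adaptively sampled arms.

When the optimal mean is known, Garivier et al. (2019) obtain regret of order $g^{-1}\log(1/g)$ for a gap $g$. Bubeck et al. (2013) state that order $1/g$ is impossible, but a later note reports that the proof of their Theorem 8 is incorrect. We prove the impossibility, though not in the quantitative form stated there.

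## 4 Algorithm

### 4.1 An Informal Algorithm

Suppose the data reject $\lambda$ at significance $e^{-L}$. Under $\lambda$ this happens with probability at most $e^{-L}$. The agent can then overspend an expected budget of $\lambda$ by a factor $e^{L/2}$ at little cost. Once $L\ge\log(1/\alpha)$, it can disregard a requirement of level $\alpha$ altogether. Our algorithm takes any action that all requirements tolerate in this sense.

Such an algorithm can get stuck. Take two arms. Ask for $\mathbb EN_2\le F/g^2$ under $(\Delta,-g)$, for $\mathbb EN_1\le1/g^2$ under $(0,g)$, and for correct answers. Suppose the empirical means are $(\Delta,-g)$ after about $1/\Delta^2$ and $F/g^2$ pulls. The sign of arm 1 is unsettled, so no answer is safe. Arm 2 has used its budget. The evidence against $(0,g)$ is $O(F)$, so arm 1 is blocked unless $e^{O(F)}\ge g^2/\Delta^2$.

This is the obstruction of Li and Cheung. We will show that every obstruction is a blocked state of this kind.

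### 4.2 The Veto Rule

A *state* is a pair $(x,n)\in\mathbb R^K\times\mathbb N^K$ of empirical means and pull counts. A *code* is a function $\ell:[K]\times\mathbb N\to(0,\infty]$ such that

$$\sum_{a,s}e^{-\ell(a,s)}\le\tfrac12 .$$

It divides an error probability among arms and sample sizes. Each requirement $r$, with mean vector $\lambda$, is given its own code $\ell_r$. Its *evidence* at a state is

$$L_r(x,n)=\max\Big\{0,\ \max_{a\in[K],\ s\le n_a}\Big[\frac s2(x_a-\lambda_a)^2-\ell_r(a,s)\Big]\Big\}.\tag{1}$$

Thus $L_r<z$ says that each $\lambda_a$ lies in a confidence interval computed from arm $a$ alone.

**Definition 4.1.** Fix a scale $c\ge1$. At the state $(x,n)$:

- a requirement (E) *vetoes* pulling $b$ if $|n|<t$ and $n_b>c\,m\,e^{L_r/2}$;
- a requirement (P) vetoes pulling $b$ if $|n|<t$, $n_b>c\,m$ and $L_r<\log(1/\alpha)$;
- a requirement (A) vetoes every answer in $W$ if $L_r<\log(1/\alpha)$.

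A *deadlock* is a state at which every action is vetoed.

**Algorithm 1 (VETO).**

1. Input: a specification, its codes, and a scale $c$.
2. Pull each arm once.
3. If some answer is not vetoed at the current state, stop with the first such answer.
4. Otherwise pull the first arm that is not vetoed, and return to step 3.

For fixed $n$, each $L_r$ is continuous in $x$. The set of $x$ at which an action is vetoed is therefore a union of open sets. Hence the rule is measurable, even for uncountable specifications.

## 5 Main Results

We first give the guarantees of VETO, and then show that no algorithm can do much better.

### 5.1 Performance Guarantee of Algorithm 1

**Theorem 5.1.** Suppose there is no deadlock at scale $c$. Then VETO satisfies each requirement on every 1-sub-Gaussian instance with that requirement's mean vector, with $m$ replaced by $3cm$ and $\alpha$ unchanged.

*Sketch proof.* Under its own mean vector, the evidence of a requirement ever reaches $z$ with probability at most $e^{-z}$. Each of the three bounds follows from this. The full proof is in Appendix A.1. ∎

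Designing an algorithm thus reduces to a deterministic check. For 1-identification with $\delta\le1/2$, define

$$R(y)=\log\frac{K\log(e/y)}{\delta},\qquad 0<y\le1 .$$

**Theorem 5.2.** There is an absolute constant $C$ with the following property. For every $K\ge2$ and $\delta\le1/2$, a version of VETO is $\delta$-PAC and satisfies, on every 1-sub-Gaussian instance with means in $\Theta$ and for every arm $a$,

$$\mathbb EN_a\le\frac{C}{g_a^2}\Big(\log\frac{e\,g_a}{\Delta}+R(\Delta)\,\mathbf 1\{a\text{ is not idle}\}\Big).\tag{2}$$

*Sketch proof.* At a deadlock, discount the margin of each vetoing instance by the evidence against it, and take the instance with the largest discounted margin. If it is positive, its best arm has already been sampled enough to be a safe answer. If it is negative, $\mathsf{None}$ is safe. The full proof is in Appendix A.2. ∎

For an idle arm, (2) contains no $K$, no $\delta$ and no iterated logarithm. Suppose exactly one mean is positive. Summing (2) and using $\log v\le\log K+v/K$ gives

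$$\mathbb E\tau=O\big(\Delta^{-2}R(\Delta)+H\log K\big).$$

So the factor $\log(1/\Delta)$ appears on individual arms but disappears from the total.

### 5.2 Lower Bounds

Put $\Gamma=2^{11}K\log_2^2(16J)$. The following is our main theorem.

**Theorem 5.3.** Suppose a specification is feasible and all its levels are at most $1/(16J)$. Then its requirements can be given codes under which there is no deadlock at scale $\Gamma$.

*Sketch proof.* Fix an algorithm that meets the specification. Violating a requirement is a rare event under its mean vector $\lambda$, so it acts as a sequential test of $\lambda$. We read a code off the distribution of the pull counts at the moment this test rejects.

Given any state $(x,n)$, run the algorithm on the Gaussian instance $x$ until it stops or has used a small fraction of $n$. It must favor some action. If a requirement vetoed that action, the corresponding test would often reject under $x$. Lemma B.1 traces this rejection to one arm and one sample size with a short code length. The evidence (1) is then too large for a veto. The full proof is in Appendices B.1 and B.2. ∎

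Let $c^*$ be the infimum of the $c\ge1$ for which a specification becomes feasible when its budgets are multiplied by $c$. Let $c^\dagger$ be the infimum of the scales at which some choice of codes has no deadlock. The definition of $c^\dagger$ involves no algorithm and no probability.

**Corollary 5.4.**

(i) If all levels are at most $1/(16J)$, then $c^*/3\le c^\dagger\le\Gamma c^*$.

(ii) For every algorithm $\mathsf{alg}$ there is a single version of VETO with the following property. For every 1-sub-Gaussian instance $\nu$ with mean vector $\lambda$, and all $b$, $t$, $m\ge1$ and $W$,

$$\begin{aligned}
\mathbb E_{\nu}^{\rm VETO}N_b(t)&\le3\Gamma\max\{1,\mathbb E^{\mathsf{alg}}_\lambda N_b(t)\},\\
\mathbb P_{\nu}^{\rm VETO}(N_b(t)>3\Gamma m)&\le\mathbb P^{\mathsf{alg}}_\lambda(N_b(t)>m),\\
\mathbb P_{\nu}^{\rm VETO}(\hat a\in W)&\le\mathbb P^{\mathsf{alg}}_\lambda(\hat a\in W).
\end{aligned}$$

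Each of the last two inequalities holds whenever its right side is at most $1/(16J)$.

*Proof.* Part (i) combines Theorems 5.1 and 5.3. For (ii), apply them to the set of all requirements that $\mathsf{alg}$ satisfies, omitting those with level above $1/(16J)$. If a right side is zero, let $\alpha\downarrow0$. ∎

Neither the factor $K$ nor the restriction on levels can be dropped.

**Proposition 5.5.** For every $K$ there is a feasible specification of type (E) with $c^\dagger=\Omega(K)$. There is also a feasible specification with $J=K$ and all levels equal to $1/K$ for which $c^\dagger=\infty$.

The proof is in Appendix B.3.

For the deadlock of Section 4.1, a direct argument avoids the factor $\Gamma$. It is a quantitative version of the change of measure of Li and Cheung.

**Theorem 5.6.** Consider a $\delta$-PAC algorithm with $\delta\le1/8$. Let $\mu\in\Theta$ have $\mu_1=\Delta>0$ and all other means negative. Fix $a\ge2$ and put $g=g_a(\mu)$. Let $\lambda$ agree with $\mu$, except that $\lambda_1=0$ and $\lambda_a=g$. Then

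$$\mathbb E_\mu N_a\ge\frac1{4g^2}\Big(\log\frac1{\Delta^2\,\mathbb E_\lambda N_1}-5\Big).$$

The proof is in Appendix B.4.

Under $\lambda$ the margin is $g$ and arm 1 is idle. Suppose an algorithm guarantees $\mathbb EN_a\le f(g_a/\Delta)/g_a^2$ for all idle arms, for some function $f$. Then

$$f(v)\ge\tfrac12\log v-\tfrac14\big(\log f(1)+5\big)\qquad\text{for all }v\ge1,$$

so (2) has the optimal order. Moreover, $\lambda$ does not depend on $\Delta$ once $\Delta\le|\mu_a|$. A finite expected stopping time on this one instance already forces growth of order $\log(1/\Delta)$.

Our last lower bounds come from the constraint on codes: no code is short at many sample sizes.

**Theorem 5.7.** Let $K=2$, $k\in\mathbb N$, $F\ge1$ and $0\le\Delta\le2^{-k}$. Consider the $2k$ Gaussian instances $(-g,\Delta)$ and $(\Delta,-g)$ with $g\in\{2^{-1},\dots,2^{-k}\}$. Let $N_-$ count the pulls of the arm with mean $-g$. There is an absolute constant $c_0>0$ such that $F\ge c_0\log k$ in each of the following cases.

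(a) $\Delta>0$, and on each instance a 1-identification algorithm gives a wrong answer with probability at most $1/48$ and satisfies $\mathbb P(N_->F/g^2)\le1/48$.

(b) $\Delta=0$, and on each instance an algorithm that never stops satisfies $\mathbb EN_-(8^k)\le F/g^2$.

Moreover, on the instances $(-g,0)$ and $(0,-g)$ with $g\in(0,1]$, the regret $\mathrm{Reg}_T=g\,\mathbb EN_-(T)$ satisfies

$$\inf_{\mathsf{alg}}\ \sup_{\text{instances}}\ g\cdot\mathrm{Reg}_T=\Theta(\log\log T)\qquad(T\to\infty).$$

The proof is in Appendix B.5. The upper bound in the last display uses standard iterated-logarithm intervals; our contribution there is the lower bound.

## 6 Conclusion

For a fixed number of arms and answers, the absence of deadlocks characterizes the attainable arm-by-arm guarantees up to a constant factor. In 1-identification, the criterion gives an algorithm whose cost on idle arms has the optimal order for every $K$.

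The general converse loses a factor $\tilde O(K)$, so it does not determine how a problem's complexity grows with $K$. The best factor lies between the orders $K$ and $K\log^2J$. We make no claim about the computational cost of finding codes or running VETO, and we have not optimized the constants.

## A Analysis of Algorithm 1

### A.1 Proof of Theorem 5.1

Fix a requirement $r$ and a 1-sub-Gaussian instance with its mean vector $\lambda$. Let $\hat\mu_{a,k}$ be the mean of the first $k$ rewards of arm $a$. For $y>0$, the process $\exp\{yk(\hat\mu_{a,k}-\lambda_a)-ky^2/2\}$ is a nonnegative supermartingale. Ville's inequality, applied to both signs, gives

$$\mathbb P\big(\exists k\ge s:\ |\hat\mu_{a,k}-\lambda_a|\ge y\big)\le2e^{-sy^2/2}.$$

Choose $y$ with $sy^2/2=z+\ell_r(a,s)$ and sum over $(a,s)$. For every $z>0$ we obtain

$$\mathbb P(L_r\ge z\text{ at some round})\le e^{-z}.\tag{3}$$

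Hence the supremum $Z$ of $L_r$ over the run satisfies $\mathbb Ee^{Z/2}\le2$.

For (E), the veto ensures $N_b(t)\le1+cme^{Z/2}$. Thus $\mathbb EN_b(t)\le1+2cm\le3cm$.

For (P), the event $N_b(t)>1+cm$ needs a pull of $b$ at a state with $|n|<t$ and $n_b>cm$. At that state $L_r\ge\log(1/\alpha)$. For (A), an answer in $W$ needs the same inequality. By (3), each of these events has probability at most $\alpha$. ∎

### A.2 Proof of Theorem 5.2

**Specification and codes.** For each $\lambda\in\Theta$, impose (A) at level $\delta$, with $W$ the set of wrong answers. Give it the code $\ell^\circ$ of Lemma C.2.

For each $\lambda\in\Theta$ and arm $b$, impose (E) with $t=\infty$ and

$$m=g_b^{-2}\big(\log(eg_b/\Delta)+I\,R(\Delta)\big),\qquad I=\mathbf 1\{b\text{ is not idle}\}.$$

This requirement $r$ *watches* a set $S_r$ of arms. If $\lambda$ is positive, $S_r$ consists of $b$ and one fixed best arm of $\lambda$. If $\lambda$ is negative, $S_r=[K]$. For $a\in S_r$ and $s\in\{1,2,4,\dots\}$, set

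$$\ell_r(a,s)=\log(8|S_r|)+|\log(s\Delta^2)|,$$

and set $\ell_r=\infty$ elsewhere. This is a code, because $\sum_se^{-|\log(s\Delta^2)|}\le4$ over powers of two.

We show that there is no deadlock at scale $c=72\cdot1024$. Theorem 5.1 then gives (2), hence $\tau<\infty$ almost surely, and it bounds the error probability by $\delta$.

Fix a state $(x,n)$. For a requirement $r$ of type (E), write $z_r=L_r(x,n)$ and define

$$\epsilon_r=\Delta e^{-z_r/8},\qquad \pi_r=\begin{cases}\epsilon_r&\text{if }\lambda\text{ is positive},\\ \epsilon_re^{-R(\epsilon_r)}&\text{if }\lambda\text{ is negative}.\end{cases}$$

**Claim 1.** Let $a\in S_r$, $\epsilon_r\le y\le1$ and $u=\log(ey/\pi_r)+z_r$. If $n_ay^2\ge1024u$, then $|x_a-\lambda_a|<y/4$.

*Proof.* Take the power of two $s$ with $512u<sy^2\le1024u$, so that $s\le n_a$. We have $u\ge1$ and $|\log(y/\Delta)|\le u$. We also have $\log(8|S_r|)\le\log16+u$, because $\log K\le R(\epsilon_r)\le u$ in the negative case. Therefore

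$$\ell_r(a,s)\le\log16+\log(1024u)+3u\le14u.$$

If $|x_a-\lambda_a|\ge y/4$, then $z_r\ge sy^2/32-14u>2u$. This contradicts $z_r\le u$. ∎

**Claim 2.** Suppose $r$ vetoes its arm $b$, and let $\max\{\epsilon_r,-\lambda_b\}\le y\le1$. Then

$$n_by^2\ge9\cdot1024\,\big[\log(ey/\pi_r)+z_r+I\,R(\epsilon_r)\big].\tag{4}$$

*Proof.* The bracket divided by $y^2$ decreases in $y$. So we may take $y=\max\{\epsilon_r,-\lambda_b\}$, which lies in $[g_be^{-z_r/8},g_b]$. Since $R(\epsilon_r)\le R(\Delta)+z_r/8$, the bracket is at most

$$\log(eg_b/\Delta)+2I\,R(\Delta)+\tfrac{11}8z_r\le2(1+z_r)g_b^2m.$$

After division by $y^2$, it is at most $2(1+z_r)e^{z_r/4}m\le8me^{z_r/2}$. The veto gives $n_b>cme^{z_r/2}$, and (4) follows. ∎

**No deadlock.** Suppose that each arm $b$ is vetoed by a requirement $r_b$, with mean vector $\lambda^b$. Among these $K$ requirements, let $r$ have the largest $\pi_r$. Let $\lambda$ be its mean vector and $\Delta$ its margin. For $b\in S_r$, put

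$$y_b=\max\{\Delta,-\lambda^b_b\}.$$

We have $y_b\ge\epsilon_{r_b}$. Indeed, if $\lambda^b$ is negative, then $-\lambda^b_b$ is at least the margin of $\lambda^b$. If $\lambda^b$ is positive, then $\epsilon_{r_b}=\pi_{r_b}\le\pi_r\le\Delta$. So (4) holds for $r_b$ at $y_b$.

Since $y_b\ge\Delta$, we also have $z_r\le8\log(y_b/\pi_r)$. Hence

$$\log(ey_b/\pi_r)+z_r\le9\log(ey_b/\pi_r)\le9\log(ey_b/\pi_{r_b}).$$

Claim 1 therefore applies to both $r_b$ and $r$, and gives

$$|x_b-\lambda^b_b|<y_b/4,\qquad|x_b-\lambda_b|<y_b/4.\tag{5}$$

*Suppose $\lambda$ is negative.* Then (5) holds for every arm. As $\min\{\lambda_b,\lambda^b_b\}\le-y_b$, we get $x_b<-3y_b/4$. By (4),

$$n_by_b^2\ge1024\log(ey_b/\pi_r)\ge1024R(\epsilon_r)\ge1024R(y_b).$$

Every positive vector has a positive coordinate. By Lemma C.2, its requirement (A) has evidence at least $\log(1/\delta)$. So $\mathsf{None}$ is not vetoed.

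*Suppose $\lambda$ is positive.* Let $b$ be its watched best arm, so that $\lambda_b=\Delta$. By (5), $|\Delta-\lambda^b_b|<y_b/2$. This is impossible if $\lambda^b_b\le0$. Hence $\lambda_b^b>0$, so $y_b=\Delta$ and $b$ is not idle under $\lambda^b$. Now (4) and (5) give

$$n_b\Delta^2\ge1024R(\epsilon_{r_b})\ge1024R(\Delta),\qquad x_b>3\Delta/4.$$

By Lemma C.2, the requirement (A) of every vector with a negative $b$-th coordinate has evidence at least $\log(1/\delta)$. So the answer $b$ is not vetoed. ∎

## B Lower Bound

Throughout, $\Lambda=\log_2(16J)$ and $\kappa=128\Lambda^2$, so that $\Gamma=16K\kappa$.

### B.1 From a Sequential Test to a Code

**Lemma B.1.** Fix an algorithm and $\lambda\in\mathbb R^K$. Let $(\rho_k)$ be finitely or countably many stopping times, and let $\alpha_k>0$ satisfy

$$\mathbb P_\lambda(\rho_k<\infty)\le\alpha_k\le\frac1{16K},\qquad\sum_k\alpha_k\le\frac1{8K}.$$

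Then there is a code whose evidence $L$ against $\lambda$ has the following property. For every state $(x,n)$ and every $k$,

$$\mathbb P_x\Big(\rho_k<\infty,\ \sum_a\frac{N_a(\rho_k)}{n_a}\le\frac1\kappa\Big)\ge\max\Big\{4\alpha_k,\frac1{4J}\Big\}\quad\Longrightarrow\quad L(x,n)\ge2\log\frac1{\alpha_k}.\tag{6}$$

*Proof.* For $s\in\{1,2,4,\dots\}$, define

$$e^{-\ell(a,s)}=\frac1K\sum_k\mathbb P_\lambda\Big(\rho_k<\infty,\ \frac\kappa8N_a(\rho_k)<s\le\kappa KN_a(\rho_k)\Big),\tag{7}$$

and put $\ell=\infty$ for other $s$. An interval $(v,8Kv]$ contains at most $\lceil\log_2(8K)\rceil\le2K$ powers of two. Hence $\sum_{a,s}e^{-\ell(a,s)}\le2K\sum_k\alpha_k\le1/4$, and $\ell$ is a code. It does not depend on $(x,n)$.

Fix $(x,n)$ and $k$ satisfying the hypothesis of (6), and drop the index $k$. Let $B$ be the event in (6). Put

$$q=\max\Big\{4\alpha,\frac1{4J}\Big\},\quad h=\log\frac1\alpha,\quad D_0=\frac h{4\Lambda^2},\quad d_a=\frac{(x_a-\lambda_a)^2}2,\quad D=\sum_aN_a(\rho)d_a.$$

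*Step 1: the test needs information.* We claim that $\mathbb P_x(B,\,D\le D_0)<q/2$. Otherwise Lemma C.1 gives $\sqrt{D_0}\ge\sqrt h-\sqrt u$, where $u=\log(2/q)$. By the definition of $q$, we have $u+\log2\le h$ and $u+\log2\le\Lambda\log2$. Thus

$$\frac uh\le\frac u{u+\log2}\le1-\frac1\Lambda.$$

It follows that $\sqrt h-\sqrt u>\sqrt h/(2\Lambda)=\sqrt{D_0}$, a contradiction. So $\mathbb P_x(B,\,D>D_0)>q/2$.

*Step 2: one arm supplies it.* On $B\cap\{D>D_0\}$,

$$\sum_a\Big[N_a(\rho)d_a-\frac D{2K}-\frac{\kappa D}2\cdot\frac{N_a(\rho)}{n_a}\Big]\ge0.$$

Some summand is nonnegative. For that arm, $N_a(\rho)\ge1$, $d_a>0$, and

$$N_a(\rho)d_a\ge\frac D{2K},\qquad n_ad_a\ge\frac{\kappa D}2.\tag{8}$$

For $j\ge0$, let $B_{a,j}$ be the part of $B$ on which (8) holds for $a$ and $2^jD_0<D\le2^{j+1}D_0$. These events cover $B\cap\{D>D_0\}$. Hence some pair $(a,j)$ satisfies

$$\mathbb P_x(B_{a,j})\ge\frac q{2^{j+2}K}\ge\frac\alpha{2^jK}.$$

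Since $h\ge\log(16K)$, this gives $\log(1/\mathbb P_x(B_{a,j}))\le2^{j+1}h$. Lemma C.1 then yields

$$\log\frac1{\mathbb P_\lambda(B_{a,j})}\le2\cdot2^{j+1}h+2\cdot2^{j+1}D_0\le5\cdot2^jh.\tag{9}$$

*Step 3: one sample size has a short code length.* Let $s$ be the integer power of two with

$$\kappa2^jD_0/4<sd_a\le\kappa2^jD_0/2.$$

This $s$ is deterministic. On $B_{a,j}$ we have $\kappa D/8<sd_a\le\kappa D/2$. Together with (8) and $N_a(\rho)d_a\le D$, this gives

$$s\le n_a,\qquad 1<\frac\kappa8N_a(\rho)<s\le\kappa KN_a(\rho).$$

So $B_{a,j}$ is contained in one of the events in (7). By (9),

$$\ell(a,s)\le\log K+5\cdot2^jh\le6\cdot2^jh.$$

Also $sd_a>\kappa2^jD_0/4=8\cdot2^jh$. Therefore $L(x,n)\ge sd_a-\ell(a,s)\ge2h$. ∎

### B.2 Proof of Theorem 5.3

Fix an algorithm that meets the specification. Add to $\mathcal F_0$ an independent uniform variable $U\in(0,1)$, which the algorithm does not use. We attach stopping times to each requirement. In each case the stopping time is $\infty$ if the described round does not exist.

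- For (A), let $\alpha_0=\alpha$, and let $\rho_0=\tau$ on the event $\{\hat a\in W\}$.
- For (P), let $\alpha_0=\alpha$, and let $\rho_0$ be the first round $v\le t$ with $N_b(v)>m$.
- For (E) and $k\ge0$, let $\alpha_k=2^{-k}/(16K)$, and let $\rho_k$ be the first round $v\le t$ with $N_b(v)\ge Um/\alpha_k$.

In the last case, $\mathbb P_\lambda(\rho_k<\infty)\le\alpha_k\mathbb E_\lambda N_b(t)/m\le\alpha_k$. So Lemma B.1 applies in all three cases and provides the codes.

Suppose that $(x,n)$ is a deadlock at scale $\Gamma$. Every arm is vetoed and budgets are at least 1, so $n_a>\Gamma$ for all $a$. Run the algorithm on the Gaussian instance $x$, which need not occur in the specification. Define

$$V(v)=\kappa\sum_a\frac{N_a(v)}{n_a},\qquad\sigma=\min\big\{\tau,\ \inf\{v:V(v)\ge3/4\}\big\}.$$

One pull increases $V$ by at least $\kappa/|n|$ and by less than $1/(16K)$. Hence $V(\sigma)\le1$ and $\sigma\le|n|$. In particular, the event $\{\rho_k\le\sigma\}$ is contained in the event in (6).

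*Case 1: $\mathbb P_x(V(\sigma)<3/4)\ge1/2$.* On this event the algorithm stops at $\sigma$. So some answer $i$ satisfies $\mathbb P_x(\tau=\sigma,\hat a=i)\ge1/(2J)$. A requirement that vetoes $i$ then has $\mathbb P_x(\rho_0\le\sigma)\ge1/(2J)$. By (6), its evidence is at least $2\log(1/\alpha)$. This contradicts the veto.

*Case 2: $\mathbb P_x(V(\sigma)\ge3/4)\ge1/2$.* Put $Y_a=\kappa N_a(\sigma)/n_a\in[0,1]$. On this event, $\sum_aY_a\mathbf 1\{Y_a\ge1/(4K)\}\ge1/2$. So some arm $b$ satisfies $\mathbb E_x[Y_b\mathbf 1\{Y_b\ge1/(4K)\}]\ge1/(4K)$, and therefore

$$\mathbb P_x\Big(Y_b\ge\frac1{4K}\Big)\ge\frac1{4K},\qquad\mathbb E_xY_b\ge\frac1{4K}.\tag{10}$$

Take a requirement $r$ that vetoes $b$. Its horizon satisfies $t>|n|\ge\sigma$.

Suppose $r$ has type (P). When $Y_b\ge1/(4K)$, we have $N_b(\sigma)\ge n_b/(4K\kappa)>m$, so $\rho_0\le\sigma$. By (10) and (6), $L_r\ge2\log(1/\alpha)$. This contradicts the veto.

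Suppose $r$ has type (E). Choose $k\ge0$ with $2^k\Gamma m\le n_b<2^{k+1}\Gamma m$. Then $m/\alpha_k\le n_b/\kappa$, so $U\le Y_b$ implies $\rho_k\le\sigma$. Since $U$ is independent of $Y_b$,

$$\mathbb P_x(\rho_k\le\sigma)\ge\mathbb E_xY_b\ge\frac1{4K}.$$

By (6), $e^{L_r/2}\ge1/\alpha_k>2^{k+1}$. Hence $n_b<\Gamma me^{L_r/2}$, which again contradicts the veto. ∎

### B.3 Proof of Proposition 5.5

For the first claim, let $\mathcal I=\emptyset$ and $\varepsilon=1/K$. Let $\lambda^b$ have mean $-\varepsilon$ on arm $b$ and mean $0$ elsewhere.

Consider an algorithm that works in trials. Each trial picks a uniformly random arm and pulls it until the sum of $(\text{reward}+\varepsilon/2)$ over the trial falls below $-1/\varepsilon$. On a zero-mean arm, the trial ends with probability at most $1/e$, by Ville's inequality. On arm $b$, the sum has drift $-\varepsilon/2$, so the trial has expected length $O(\varepsilon^{-2})$.

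Each trial thus lasts forever with probability above $1/4$, and the expected number of trials on arm $b$ is at most $4/K$. The requirements $\mathbb E_{\lambda^b}N_b\le C/(K\varepsilon^2)$ are therefore feasible for an absolute constant $C\ge1$.

Every code satisfies $\ell\ge\log2>1/2$. So at the state $x=0$, $n_a=\varepsilon^{-2}$, all evidence is zero. This state is a deadlock whenever $c<K/C$.

For the second claim, let $\mathcal I=[K]$. For each $b$ and each $\varepsilon>0$, take the vector $\lambda^b$ above. Require $\mathbb P(\hat a=b)\le1/K$, and $\mathbb EN_a\le1$ for all $a$. A uniform guess without any pulls meets these requirements. At $x=0$ and any $n$ with all $n_a>c$, the requirements with small enough $\varepsilon$ have zero evidence and veto every action. ∎

### B.4 Proof of Theorem 5.6

We use Lemma 1 of Kaufmann et al. (2016). For an almost surely finite stopping time $\sigma$ and $B\in\mathcal F_\sigma$, it states that

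$$\sum_i\mathbb E_\mu[N_i(\sigma)]\frac{(\mu_i-\mu'_i)^2}2\ge\mathrm{kl}\big(\mathbb P_\mu(B),\mathbb P_{\mu'}(B)\big),\tag{11}$$

where $\mathrm{kl}$ is the binary relative entropy. By truncating $\sigma$, the inequality extends to any stopping time when $B\subseteq\{\sigma<\infty\}$.

Let $v=\lceil1/(16\Delta^2)\rceil$. Let $\sigma$ be the first time at which the algorithm stops or is about to pull arm 1 for the $v$-th time. Let $B$ be the event that the latter happens. Then $N_1(\sigma)\le1/(16\Delta^2)$.

Let $\mu'$ agree with $\mu$, except that $\mu'_1=-\Delta$. The left side of (11) is at most $1/8$. Answer 1 is wrong under $\mu'$, so Pinsker's inequality gives $\mathbb P_\mu(\hat a=1,B^c)\le\delta+1/4$. Answer 1 is the only correct answer under $\mu$. Hence $\mathbb P_\mu(B)\ge1-2\delta-1/4\ge1/2$.

By Markov's inequality, $\mathbb P_\lambda(B)\le16\Delta^2\mathbb E_\lambda N_1$. Apply (11) with $\mu'=\lambda$. Using $|\mu_a-\lambda_a|\le2g$ and $\mathrm{kl}(p,p')\ge p\log(1/p')-\log2$, we get

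$$\frac1{32}+2g^2\,\mathbb E_\mu N_a\ge\frac12\log\frac1{16\Delta^2\mathbb E_\lambda N_1}-\log2.$$

The theorem follows because $\log64+1/16<5$. ∎

### B.5 Proof of Theorem 5.7

**Lower bounds.** In both cases the assumptions form a feasible specification with at most two requirements per instance. Theorem 5.3 provides codes with no deadlock at scale $\Gamma$, which is now an absolute constant.

Put $G=\lfloor\Gamma F\rfloor+1\le2\Gamma F$. It suffices to show that $k\le e^{3G}$. This is clear if $2G\ge2^k$, so assume $2G<2^k$.

For each of the $k^2$ pairs $(g,g')$, consider the state

$$x=(-g,-g'),\qquad n=(G/g^2,\ G/g'^2).$$

It has $|n|<8^k$. Suppose that all requirements of $(-g,\Delta)$ and of $(\Delta,-g')$ have zero evidence there. Then the first instance vetoes arm 1 and the second vetoes arm 2. In case (a), the first also vetoes the answers $1$ and $\mathsf{None}$, and the second vetoes the answer $2$. This would be a deadlock. So for each pair, one of these requirements has positive evidence.

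Fix a requirement of $(-g,\Delta)$, with code $\ell$. We count the values of $g'$ for which its evidence is positive. Arm 1 contributes nothing, so some $s\le G/g'^2$ must satisfy

$$\log2\le\ell(2,s)<\frac s2(g'+\Delta)^2\le2sg'^2\le2G.$$

At most $e^{2G}/2$ values of $s$ have $\ell(2,s)<2G$. For each of them, $sg'^2\in(1/3,G]$ holds for at most $G$ dyadic values of $g'$. So this requirement accounts for at most $Ge^{2G}/2$ pairs. By symmetry, the same holds for the requirements of $(\Delta,-g')$.

There are at most $4k$ requirements. Hence $k^2\le2kGe^{2G}$, which gives $k\le e^{3G}$. This proves (a) and (b). Taking $k=\lfloor\log_8T\rfloor$ in (b) gives the regret lower bound.

**Regret upper bound.** Define $R$ with $K=2$ and $\delta=1/2$. On each instance require $\mathbb EN_-\le R(g)/g^2$, with the code $\ell^\circ$ and scale $1024$.

Suppose that $(-g_1,0)$ vetoes arm 1 and $(0,-g_2)$ vetoes arm 2, with evidence $z_1$ and $z_2$. By symmetry, assume $z_1\ge z_2$. Put $u=R(g_1)e^{z_1/2}$, so that $u>z_1$ and $n_1g_1^2\ge1024u$. The number $x_1$ is at distance at least $g_1/2$ from $-g_1$ or from $0$. Lemma C.2 gives $\max\{z_1,z_2\}\ge u$, a contradiction.

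So there is no deadlock, and Theorem 5.1 gives

$$g\cdot\mathrm{Reg}_T\le\min\{3072R(g),\ g^2T\}=O(\log\log T).\qquad∎$$

## C Technical Inequalities

The first lemma is a standard Hölder form of the change of measure.

**Lemma C.1.** Let $\rho$ be a stopping time and let $B\in\mathcal F_\rho$ with $B\subseteq\{\rho<\infty\}$. Suppose that $\frac12\sum_aN_a(\rho)(x_a-\lambda_a)^2\le d$ on $B$. Then

$$\sqrt{\log(1/\mathbb P_\lambda(B))}\le\sqrt{\log(1/\mathbb P_x(B))}+\sqrt d.$$

*Proof.* Let $A_v$ and $X_v$ be the arm and reward in round $v$. Put

$$S_t=\sum_{v\le\min\{t,\tau\}}(x_{A_v}-\lambda_{A_v})(X_v-\lambda_{A_v}),\qquad D_t=\frac12\sum_aN_a(t)(x_a-\lambda_a)^2.$$

The likelihood ratio of $\mathbb P_x$ to $\mathbb P_\lambda$ on $\mathcal F_t$ is $e^{S_t-D_t}$. For $p>1$, the process $e^{pS_t-p^2D_t}$ is a nonnegative $\mathbb P_\lambda$-martingale. Hölder's inequality and optional stopping give

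$$\mathbb P_x(B)\le\mathbb P_\lambda(B)^{1-1/p}\big(\mathbb E_\lambda[e^{pS_\rho-pD_\rho}\mathbf 1_B]\big)^{1/p}\le\mathbb P_\lambda(B)^{1-1/p}e^{(p-1)d}.$$

Thus $\log(1/\mathbb P_\lambda(B))\le\frac p{p-1}\log(1/\mathbb P_x(B))+pd$. Taking the infimum over $p>1$ completes the proof. ∎

**Lemma C.2.** Let $\ell^\circ(a,2^j)=\log(4K(j+1)^2)$ for $j\ge0$, and let $\ell^\circ=\infty$ elsewhere. Then $\ell^\circ$ is a code. Suppose that $0<y\le1$, $u\ge R(y)$, $n_ay^2\ge1024u$ and $|x_a-\lambda_a|\ge y/4$. Then the evidence against $\lambda$ under $\ell^\circ$ is at least $u$, and hence at least $\log(1/\delta)$.

*Proof.* The sum of $e^{-\ell^\circ}$ equals $\pi^2/24<1/2$. Take the power of two $s$ with $512u<sy^2\le1024u$, so that $s\le n_a$. Since $u\ge1$,

$$\log_2(2s)\le11+\log_2u+2\log_2(1/y)\le11u\log(e/y).$$

Hence $\ell^\circ(a,s)\le\log484+2\log u+2R(y)\le11u$. The evidence is at least $sy^2/32-11u\ge u$. ∎
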